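\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\kcal}{\mathsf{KLCal}}
\newcommand{\pkcal}{\mathsf{PKLCal}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\sreg}{\mathsf{SReg}}
\newcommand{\psreg}{\mathsf{PSReg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\N}{\bm{N}}
\newcommand{\e}{\bm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{KL-Calibration via a Single Potential}
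\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KL-Calibration measures in relative entropy how far probability forecasts are from the frequencies observed after them. It equals the swap regret of the log loss and controls the swap regret of many other proper losses. \citet{lss} proved, non-constructively, that expected KL-Calibration error $\cO(T^{1/3}(\log T)^{5/3})$ is achievable in $T$ rounds. We give a short, elementary proof of their theorem, with the better bound $12\,T^{1/3}(\log(T+1))^{2/3}$ and an explicit forecaster that takes $\cO(\log T)$ operations per round.

The proof is a one-round inequality for a single potential. It uses no minimax theorem, concentration inequality, or external regret subroutine. Since the potential is convex, the same inequality gives their bound on pseudo KL-Calibration. Since it is exponential in the error, it also gives an explicit high probability guarantee for the log loss, which they left open.
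\end{abstract}

\section{Introduction}\label{sec:intro}

Online \textit{calibration} is a game of $T$ rounds. In round $t$, a forecaster draws a prediction $p_t\in[0,1]$ from a finitely supported distribution $\cP_t$, an adversary picks a label $y_t\in\{0,1\}$ without seeing the draw, and both are then revealed. Write $n_p$ for the number of rounds with prediction $p$, and $\rho_p$ for the average label in those rounds. The $\ell_2$-Calibration and \textit{KL-Calibration} errors are
\begin{equation}\label{eq:def}
\Cal_2\coloneqq\sum_p n_p(\rho_p-p)^2,\qquad \kcal\coloneqq\sum_p n_p\,\KL(\rho_p,p),
\end{equation}
where $\KL(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. The \textit{pseudo KL-Calibration} error $\pkcal$ is given by the same formula as $\kcal$, with $n_p$ and $\rho_p$ replaced by $\tilde n_p=\sum_t\cP_t(p)$ and $\tilde\rho_p=\sum_t\cP_t(p)y_t/\tilde n_p$.

The main theorem of \citet[Theorem 1]{lss} states that some forecaster achieves
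\begin{equation}\label{eq:target}
\E[\kcal]=\cO\big(T^{1/3}(\log T)^{5/3}\big),
\end{equation}
even against an adaptive adversary. Their proof applies the minimax theorem to the whole $T$-round game. It then analyzes the dual game using Freedman's inequality, separate estimates for rare and frequent predictions, and four properties of a non-uniform grid.

Two companion results have their own proofs. The bound $\pkcal=\cO(T^{1/3}(\log T)^{2/3})$ (their Theorem 2) uses the reduction of \citet{bm}, continuous exponential weights, and a tailored rounding scheme. A high probability bound for $\Cal_2$ (their Corollary 3) uses a second concentration argument.

In this work, we obtain all three bounds by tracking the quantity
\[
W=\left(\frac{\exp(\kcal)}{\prod_p(n_p+1)}\right)^{1/2}.
\]
On a grid of $K$ points, randomizing between two neighbors keeps the expected growth factor of $W$ at $1+\cO(1/K^2)$ per round, whatever the label.

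\subsection{Contributions and Technical Overview}

Section~\ref{sec:implications} recalls what KL-Calibration implies for other losses; the proofs of our theorems do not depend on it. Below, $B=\cO(T^{1/3}(\log T)^{2/3})$ is the quantity defined in \eqref{eq:B}.

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:kl}, we give an explicit forecaster with $\E[\kcal]\le B$. This proves \eqref{eq:target} and saves a factor of $\log T$. The proof has three steps. We bound the growth of $W$ by evaluating a maximum at one point. By Cauchy--Schwarz, a grid point gives small expected growth if the label is random with a nearby mean. Finally, a change of sign locates a mixture for which the mean of the label does not matter.

\item In Section~\ref{sec:pseudo}, we run the same rule on fractional counts. Jensen's inequality then gives $\pkcal\le B$ for every label sequence.

\item In Section~\ref{sec:hp}, Markov's inequality gives $\kcal\le B+2\log(1/\delta)$ with probability at least $1-\delta$. This answers the first question in \citet[Section 7]{lss}. We know of no earlier answer.
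\end{itemize}

\subsection{Related Work}

\paragraph{Calibeating} The closest argument to ours is in Appendix A.9 of the full version of \citet{fh23}, where $\kcal/T$ appears as the log-calibration score. They first bound the cumulative log loss of an auxiliary forecaster that predicts regularized bin averages (Theorem 18). They then use the minimax theorem in each round to compete with that forecaster (Theorem 19). The result is log-calibration in expectation, up to the resolution of any given finite grid (Theorem 20). That argument, run on the grid used by \citet{lss}, is the shortest route to \eqref{eq:target} that we can assemble from earlier work.

The idea of hedging against one's own bin averages, which our rule also follows, is due to Foster and Hart. Our proof needs neither of their two supporting theorems. We track the error itself, so the cumulative analysis of an auxiliary forecaster reduces to the one-line inequality of Step I, and a formula replaces the minimax theorem. The same inequality also covers the pseudo and high probability bounds. \citet{chjl} and \citet{fgm} extend calibeating to general proper losses by reducing it to regret minimization.

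\paragraph{Simultaneous swap regret minimization} \citet{klst} bound the swap regret of every bounded proper loss by the $\ell_1$-Calibration error, and \citet{hw} achieve $\tilde\cO(\sqrt T)$ for all these losses at once. \citet{fkopst} achieve $\tilde\cO(T^{1/3})$ pseudo swap regret for the squared loss. \citet{lss} extend their method to the log loss, and \citet{llr} use that extension in non-stationary environments. \citet{oko} obtains $\tilde\cO(T^{1/3})$ swap regret with high probability for Lipschitz proper losses, a class that excludes the log loss. His algorithm also mixes two adjacent points, guided by multiplicative weights over bounded tests with a Bernstein correction.

\paragraph{Origins of the ingredients} Each of our tools is classical. Randomizing between neighbors at a change of sign goes back to \citet{foster} and \citet{fh21}. Forecasting so that a likelihood ratio cannot grow is the principle of defensive forecasting \citep{vts}. Up to a half-step shift, our grid is that of \citet{rve}, \citet{kkm}, and \citet{lss}. Step I is one step of the be-the-leader argument \citep[Lemma 3.1]{cbl}, and the ratio that it produces is Laplace's rule of succession. Taking the square root of a likelihood ratio is a standard device in density estimation \citep{bc}. Our contribution is to combine these in the potential $W$ and the inequality of Lemma~\ref{lem:step}.

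\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Notation} Logarithms are natural, $0\log0=0$, and $[K]=\{1,\dots,K\}$. Terms with $n_p=0$ are omitted from \eqref{eq:def} and similar sums. For $p\in[0,1]$, we write $p[1]=p$ and $p[0]=1-p$. Sums over $y$ range over $\{0,1\}$.

\paragraph{Proper Losses} For a loss $\ell(p,y)$, let $L(p,q)=\sum_y q[y]\,\ell(p,y)$. The loss is \textit{proper} if $L(q,q)\le L(p,q)$ for all $p,q\in[0,1]$, and its \textit{univariate form} is $f(q)=L(q,q)$. Let $\cL$ be the class of proper losses with values in $[-1,1]$. The swap regret and pseudo swap regret are
\[
\sreg^\ell=\sup_\sigma\sum_{t=1}^T\big(\ell(p_t,y_t)-\ell(\sigma(p_t),y_t)\big),\quad
\psreg^\ell=\sup_\sigma\sum_{t=1}^T\E_{p\sim\cP_t}\big[\ell(p,y_t)-\ell(\sigma(p),y_t)\big],
\]
where $\sigma$ ranges over all maps from $[0,1]$ to itself.

\paragraph{Problem Setting} The adversary may be adaptive and randomized. We assume only that, conditionally on the past and on $y_t$, the prediction $p_t$ has law $\cP_t$. Given the horizon $T\ge1$, we set
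\begin{equation}\label{eq:B}
K\coloneqq\left\lceil\Big(\frac{T}{\log(T+1)}\Big)^{1/3}\right\rceil,\qquad
B\coloneqq\frac{\pi^2T}{K^2}+K\log(T+1)\le12\,T^{1/3}(\log(T+1))^{2/3}.
\end{equation}
The inequality holds because $\lceil x\rceil\le2x$ for $x\ge1$, and $\pi^2+2<12$.

\section{Implications for Swap Regret}\label{sec:implications}

For $c>0$, let $\cC_c$ consist of the losses in $\cL$ whose univariate form is twice differentiable on $(0,1)$ and satisfies
\begin{equation}\label{eq:curv}
|f''(q)|\le\frac{c}{q(1-q)}\qquad\text{for all }q\in(0,1).
\end{equation}
A loss in $\cL$ with $|f''|\le G$ belongs to $\cC_{G/4}$. Each Tsallis loss, with $f(q)$ proportional to $-q^\alpha$ for some $\alpha>1$, belongs to some $\cC_c$. The following comparisons are due to \citet{lss} and \citet{klst}. We include a proof in Appendix~\ref{app:implications}.

\begin{proposition}\label{prop:implications}
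Suppose that all predictions lie in a finite subset of $(0,1)$. Then $\sreg^\ell=\kcal$ for the log loss, and
\[
\Cal_2\le\tfrac12\kcal,\qquad \sup_{\ell\in\cC_c}\sreg^\ell\le c\cdot\kcal,\qquad \sup_{\ell\in\cL}\sreg^\ell\le\sqrt{8T\cdot\kcal}.
\]
The statements about $\sreg^\ell$ and $\kcal$ also hold for $\psreg^\ell$ and $\pkcal$.
\end{proposition}

\begin{remark}\label{rem:curv}
\citet{lss} state their corollaries for every $\ell\in\cL$ with $f$ twice continuously differentiable on $(0,1)$. They rely on a lemma (their Lemma 3) by which \eqref{eq:curv} would then hold automatically for some $c$. We keep \eqref{eq:curv} as a hypothesis, because Appendix~\ref{app:curv} exhibits a loss of that kind for which no forecaster achieves $\tilde\cO(T^{1/3})$. This does not affect their theorems on $\kcal$ and $\pkcal$.
\end{remark}

\section{Achieving KL-Calibration Explicitly}\label{sec:kl}

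This section contains the complete proof of the main theorem.

\begin{theorem}\label{thm:main}
Against every adaptive adversary, Algorithm~\ref{alg:main} below satisfies $\E[e^{\kcal/2}]\le e^{B/2}$. In particular,
\[
\E[\kcal]\le B\le12\,T^{1/3}(\log(T+1))^{2/3}.
\]
\end{theorem}

\paragraph{The grid} Let $\theta=\frac\pi{2K}$. Cut $[0,1]$ at the points $b_i=\sin^2(i\theta)$ for $0\le i\le K$. The allowed predictions are $z_i=\sin^2((i-\frac12)\theta)\in(b_{i-1},b_i)$ for $i\in[K]$. The identity $\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$ gives
\begin{equation}\label{eq:grid}
b_i-b_{i-1}=\sin\theta\cdot\sin((2i-1)\theta)=2\sin\theta\,\sqrt{z_i(1-z_i)}\le\frac\pi K\sqrt{z_i(1-z_i)}.
\end{equation}

\paragraph{The potential} A \textit{table} $\N$ consists of real numbers $N_{i,y}\ge0$ for $i\in[K]$ and $y\in\{0,1\}$. It records how often the prediction $z_i$ met the label $y$. Let $\e_{i,y}$ be the table with a one in position $(i,y)$ and zeros elsewhere. With $n_i=N_{i,0}+N_{i,1}$ and $\rho_i=N_{i,1}/n_i$, the error of a table is
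\begin{equation}\label{eq:Phi}
\Phi(\N)\coloneqq\sum_i n_i\,\KL(\rho_i,z_i)=\max_{\sigma\in[0,1]^K}\sum_{i,y}N_{i,y}\log\frac{\sigma_i[y]}{z_i[y]}.
\end{equation}
Indeed, the last sum equals $\Phi(\N)-\sum_in_i\KL(\rho_i,\sigma_i)$, which is largest at $\sigma_i=\rho_i$. Define
\[
W(\N)\coloneqq\left(\frac{e^{\Phi(\N)}}{\prod_i(n_i+1)}\right)^{1/2},\qquad
g_i(y)\coloneqq\left(\frac{N_{i,y}+1}{(n_i+2)\,z_i[y]}\right)^{1/2},\qquad
s_i\coloneqq g_i(1)-g_i(0).
\]

\begin{algorithm}[!htb]
\caption{Two-point forecaster}\label{alg:main}
Start with $\N_0=\bm0$. For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item With the $s_i$ computed from $\N_{t-1}$, choose $\cP_t$ by the first case that applies:
\begin{enumerate}[itemsep=1pt,topsep=1pt]
\item if $s_1\le0$, put all mass on $z_1$;
\item if $s_K\ge0$, put all mass on $z_K$;
\item otherwise, find $j$ with $s_j>0\ge s_{j+1}$, and set $\cP_t(z_j)=\frac{-s_{j+1}}{s_j-s_{j+1}}$, $\cP_t(z_{j+1})=\frac{s_j}{s_j-s_{j+1}}$.
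\end{enumerate}
\item Predict $p_t=z_{i_t}\sim\cP_t$ and observe $y_t$.
\item Set $\N_t=\N_{t-1}+\e_{i_t,y_t}$.
\end{enumerate}
\end{algorithm}

In case (c) we have $s_1>0>s_K$, so $j$ exists and can be found by bisection. Once the grid is stored, a round takes $\cO(\log T)$ arithmetic operations and square roots.

\begin{lemma}\label{lem:step}
Let $\gamma=\sqrt{1+\pi^2/K^2}$. For every table $\N$, the distribution $\cP$ that line 1 of Algorithm~\ref{alg:main} computes from $\N$ satisfies
\[
\sum_i\cP(z_i)\,W(\N+\e_{i,y})\le\gamma\,W(\N)\qquad\text{for both }y\in\{0,1\}.
\]
\end{lemma}

\begin{proof}
\textbf{Step I.} The maximizer $\sigma$ in \eqref{eq:Phi} for the table $\N+\e_{i,y}$ has $\sigma_i[y]=\frac{N_{i,y}+1}{n_i+1}$. At this $\sigma$, the entries of $\N$ contribute at most $\Phi(\N)$ to the sum. Hence
\[
\Phi(\N+\e_{i,y})\le\Phi(\N)+\log\frac{N_{i,y}+1}{(n_i+1)\,z_i[y]},
\quad\text{that is,}\quad W(\N+\e_{i,y})\le g_i(y)\,W(\N).
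\]

\textbf{Step II.} Extend $g_i$ to the affine function $g_i(r)=\sum_yr[y]\,g_i(y)$ on $[0,1]$, whose slope is $s_i$. By definition, $\sum_yz_i[y]\,g_i(y)^2=1$. So Cauchy--Schwarz and \eqref{eq:grid} give
\begin{equation}\label{eq:local}
g_i(r)^2\le\sum_y\frac{r[y]^2}{z_i[y]}=1+\frac{(r-z_i)^2}{z_i(1-z_i)}\le\gamma^2\qquad\text{for all }r\in[b_{i-1},b_i].
\end{equation}

\textbf{Step III.} By Step I, it suffices to show that the affine function $g=\sum_i\cP(z_i)\,g_i$ is at most $\gamma$ on $[0,1]$. We apply \eqref{eq:local} in each case. In case (a), $g$ is nonincreasing and $g(0)=g_1(b_0)\le\gamma$. In case (b), $g$ is nondecreasing and $g(1)=g_K(b_K)\le\gamma$. In case (c), $g$ has slope zero, and $g(b_j)\le\gamma$ because both $g_j(b_j)$ and $g_{j+1}(b_j)$ are at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditioning on the past and on $y_t$, Lemma~\ref{lem:step} gives $\E[W(\N_t)]\le\gamma\,\E[W(\N_{t-1})]$. We have $W(\N_0)=1$ and $\Phi(\N_T)=\kcal$, and each $n_i$ is at most $T$. Therefore
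\[
\E\big[e^{\kcal/2}\big]\le(T+1)^{K/2}\,\E[W(\N_T)]\le(T+1)^{K/2}\gamma^T\le e^{B/2}.
\]
Jensen's inequality now gives $\E[\kcal]\le B$.
\end{proof}

Together with Proposition~\ref{prop:implications} and the concavity of the square root, the theorem yields simultaneous swap regret bounds.

\begin{corollary}
Algorithm~\ref{alg:main} satisfies $\E[\sreg^\ell]\le B$ for the log loss and, for every $c>0$,
\[
\E\Big[\sup_{\ell\in\cC_c}\sreg^\ell\Big]\le cB,\qquad
\E\Big[\sup_{\ell\in\cL}\sreg^\ell\Big]\le\sqrt{8TB}=\cO\big(T^{2/3}(\log T)^{1/3}\big).
\]
\end{corollary}

\section{Achieving Pseudo KL-Calibration by Convexity}\label{sec:pseudo}

Lemma~\ref{lem:step} does not require the table to have integer entries. Define the \textit{fractional version} of Algorithm~\ref{alg:main} by replacing line 3 with
\[
\N_t=\N_{t-1}+\sum_i\cP_t(z_i)\,\e_{i,y_t}.
\]
For this version, $\Phi(\N_T)=\pkcal$.

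\begin{theorem}\label{thm:pseudo}
For every label sequence, the fractional version of Algorithm~\ref{alg:main} satisfies $\pkcal\le B$.
\end{theorem}

\begin{proof}
The maximum in \eqref{eq:Phi} equals the supremum over $\sigma\in(0,1)^K$. Thus $\Phi$ is a supremum of linear functions of $\N$, and is convex. It follows that $W=\exp\big(\frac12\Phi-\frac12\sum_i\log(n_i+1)\big)$ is convex. Jensen's inequality and Lemma~\ref{lem:step} give
\[
W(\N_t)\le\sum_i\cP_t(z_i)\,W(\N_{t-1}+\e_{i,y_t})\le\gamma\,W(\N_{t-1}).
\]
As before, $e^{\pkcal/2}\le(T+1)^{K/2}\gamma^T\le e^{B/2}$.
\end{proof}

Proposition~\ref{prop:implications} again transfers the bound to other losses.

\begin{corollary}
The fractional version satisfies $\psreg^\ell\le B$ for the log loss, $\psreg^\ell\le cB$ for all $c>0$ and $\ell\in\cC_c$, and $\psreg^\ell\le\sqrt{8TB}$ for all $\ell\in\cL$.
\end{corollary}

\section{High probability bound for KL-Calibration}\label{sec:hp}

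Theorem~\ref{thm:main} bounds an exponential moment, so it already contains a tail bound.

\begin{corollary}\label{cor:hp}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\kcal\le B+2\log\tfrac1\delta,\qquad \Cal_2\le\tfrac B2+\log\tfrac1\delta,\qquad
\sup_{\ell\in\cC_c}\sreg^\ell\le c\big(B+2\log\tfrac1\delta\big)\ \text{ for all }c>0.
\]
\end{corollary}

\begin{proof}
By Markov's inequality, $e^{\kcal/2}$ exceeds $e^{B/2}/\delta$ with probability at most $\delta$. The other two bounds follow from Proposition~\ref{prop:implications}.
\end{proof}

The corresponding bound of \citet[Corollary 3]{lss} is $\cO(T^{1/3}(\log T)^{-1/3}\log(T/\delta))$, and it covers $\Cal_2$ and losses with bounded $f''$. Corollary~\ref{cor:hp} also covers the log loss, and its coefficient of $\log(1/\delta)$ does not grow with $T$.

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:pseudo} use different updates, but one forecaster can control both errors. Keep an integer table $\N$ and a fractional table $\tilde\N$, with affine functions $g_i$ and $\tilde g_i$, and run line 1 on the slopes of $(g_i+\tilde g_i)/2$. Step III shows that the two mixtures satisfy $(g+\tilde g)/2\le\gamma$. Given the past and $y_t$, the next fractional table is determined. So, by Step I and convexity, the expected growth factor of $W(\N)W(\tilde\N)$ is at most $g(y_t)\tilde g(y_t)\le\gamma^2$. Hence $\E[e^{(\kcal+\pkcal)/2}]\le e^B$.
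\end{remark}

\section{Conclusion and Future Directions}

The expected, pseudo, and high probability bounds for KL-Calibration all follow from Lemma~\ref{lem:step}. The argument leaves two questions unanswered: (1) whether the factor $(\log T)^{2/3}$, which comes from the denominator of $W$, can be removed; and (2) whether an equally simple forecaster can also guarantee $\tilde\cO(\sqrt T)$ swap regret for every bounded proper loss, the rate that \citet{lss} ask for.

\begin{thebibliography}{99}

\bibitem[Barron and Cover(1991)]{bc}
Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \textit{IEEE Transactions on Information Theory}, 37(4):1034--1054.

\bibitem[Blum and Mansour(2007)]{bm}
Blum, A. and Mansour, Y. (2007). From external to internal regret. \textit{Journal of Machine Learning Research}, 8:1307--1324.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
Cesa-Bianchi, N. and Lugosi, G. (2006). \textit{Prediction, Learning, and Games}. Cambridge University Press.

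\bibitem[Chen et~al.(2026)]{chjl}
Chen, Y., Huang, Z., Jordan, M.~I., and Luo, H. (2026). Calibeating made simple. arXiv:2603.22167.

\bibitem[de~Rooij and van Erven(2009)]{rve}
de~Rooij, S. and van Erven, T. (2009). Learning the switching rate by discretising Bernoulli sources online. In \textit{AISTATS}.

\bibitem[Fichtl et~al.(2026)]{fgm}
Fichtl, M., Guzm\'an, C., and Mehta, N.~A. (2026). Calibeating for general proper losses: A Bregman divergence approach. arXiv:2605.17269.

\bibitem[Fishelson et~al.(2025)]{fkopst}
Fishelson, M., Kleinberg, R., Okoroafor, P., Paes~Leme, R., Schneider, J., and Teng, Y. (2025). Full swap regret and discretized calibration. In \textit{ALT}.

\bibitem[Foster(1999)]{foster}
Foster, D.~P. (1999). A proof of calibration via Blackwell's approachability theorem. \textit{Games and Economic Behavior}, 29:73--78.

\bibitem[Foster and Hart(2021)]{fh21}
Foster, D.~P. and Hart, S. (2021). Forecast hedging and calibration. \textit{Journal of Political Economy}, 129(12):3447--3490.

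\bibitem[Foster and Hart(2023)]{fh23}
Foster, D.~P. and Hart, S. (2023). ``Calibeating'': Beating forecasters at their own game. \textit{Theoretical Economics}, 18(4):1441--1474. Full version: arXiv:2209.04892.

\bibitem[Hu and Wu(2024)]{hw}
Hu, L. and Wu, Y. (2024). Calibration error for decision making. arXiv:2404.13503.

\bibitem[Kleinberg et~al.(2023)]{klst}
Kleinberg, R., Paes~Leme, R., Schneider, J., and Teng, Y. (2023). U-Calibration: Forecasting for an unknown agent. In \textit{COLT}.

\bibitem[Kot{\l}owski et~al.(2016)]{kkm}
Kot{\l}owski, W., Koolen, W.~M., and Malek, A. (2016). Online isotonic regression. In \textit{COLT}.

\bibitem[Liu et~al.(2026)]{llr}
Liu, J., Luo, H., and Ratliff, L.~J. (2026). Adaptive calibration in non-stationary environments. arXiv:2605.11490.

\bibitem[Luo et~al.(2025)]{lss}
Luo, H., Senapati, S., and Sharan, V. (2025). Simultaneous swap regret minimization via KL-Calibration. arXiv:2502.16387.

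\bibitem[Okoroafor(2026)]{oko}
Okoroafor, P. (2026). Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856.

\bibitem[Vovk et~al.(2005)]{vts}
Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. In \textit{AISTATS}.

\end{thebibliography}

\appendix

\section{Deferred proofs in Section~\ref{sec:implications}}

\subsection{Proof of Proposition~\ref{prop:implications}}\label{app:implications}

\begin{proof}
Let $D(q,p)=L(p,q)-f(q)\ge0$. Swapping $p$ for $u$ gives total loss $n_pL(u,\rho_p)$ on the rounds with prediction $p$, and by properness $u=\rho_p$ is optimal. Thus
\[
\sreg^\ell=\sum_pn_pD(\rho_p,p).
\]
For the log loss $D=\KL$, which proves the first claim.

For $\ell\in\cL$, each $L(p,\cdot)$ is affine and $2$-Lipschitz, so $f=\min_pL(p,\cdot)$ is continuous on $[0,1]$. Suppose that $\ell\in\cC_c$ and $p\in(0,1)$. Both $D(\cdot,p)$ and $\KL(\cdot,p)$ attain their minimum value $0$ at $p$. Hence $h(q)=c\,\KL(q,p)-D(q,p)$ has $h(p)=h'(p)=0$. Also $h''(q)=\frac c{q(1-q)}+f''(q)\ge0$ on $(0,1)$. So $h\ge0$ on $(0,1)$, and by continuity on $[0,1]$. This gives $\sreg^\ell\le c\cdot\kcal$. The squared loss lies in $\cC_{1/2}$ and has $D(q,p)=(q-p)^2$, so $\Cal_2\le\frac12\kcal$.

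For arbitrary $\ell\in\cL$, we have
\[
D(q,p)\le D(q,p)+D(p,q)=\big(L(p,q)-L(p,p)\big)+\big(L(q,p)-L(q,q)\big)\le4|q-p|.
\]
By Cauchy--Schwarz, $\sreg^\ell\le4\sqrt{T\cdot\Cal_2}\le\sqrt{8T\cdot\kcal}$. The pseudo versions follow by writing $\tilde n_p,\tilde\rho_p$ for $n_p,\rho_p$ throughout.
\end{proof}

\subsection{The example in Remark~\ref{rem:curv}}\label{app:curv}

For each $q\in\{2^{-k}:k\ge1\}$, let $-f''$ have a symmetric triangular bump of area $q/2$ on $[q-q^6,q+q^6]$. Let $f''$ vanish elsewhere, and set $f(0)=f'(0)=0$. The bumps are disjoint and accumulate only at $0$. So $f$ is concave and twice continuously differentiable on $(0,1)$, with $|f|,|f'|\le\frac12$. Consequently $\ell(p,y)=f(p)+f'(p)(y-p)$ belongs to $\cL$ and has univariate form $f$. Keeping only half of the bump at $q$ in Taylor's formula gives
\[
D(x,q)=\int_q^x|f''(u)|\,(x-u)\,du\ge\frac q4\big(|x-q|-q^6\big)\qquad\text{for all }x\in[0,1].
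\]

Take $T=q^{-10}$ independent labels with mean $q$, and let $\bar y$ be their average. By properness, every forecaster has expected total loss at least $Tf(q)$. Swapping all predictions for $\bar y$ gives total loss $Tf(\bar y)$. As $q\to0$ we have $Tq\to\infty$, so the central limit theorem gives $\E|\bar y-q|=\Omega(\sqrt{q/T})=\Omega(q^{11/2})$. Hence
\[
\E[\sreg^\ell]\ge T\big(f(q)-\E[f(\bar y)]\big)=T\,\E[D(\bar y,q)]=\Omega\big(Tq^{13/2}\big)=\Omega\big(T^{7/20}\big)
\]
along these horizons, and the same holds for $\E[\psreg^\ell]$. By averaging, each bound holds for some fixed label sequence. Since $\frac7{20}>\frac13$, no forecaster achieves $\tilde\cO(T^{1/3})$ for this loss.

\end{document}
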